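# WHICH INFINITELY DIVISIBLE RANDOM VARIABLES CAN BE SAMPLED EXACTLY?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a real Lévy process with infinite Lévy measure $\nu$ and no Gaussian part. We study exact sampling of $X_t$ by procedures that use uniform random variables, comparisons and piecewise analytic functions, including table look-up, and that stop almost surely. We show that $X_t$ can be sampled for all $t>0$ if and only if it is absolutely continuous for all $t>0$. With $V(r)=r^{-2}\int_{|x|\le r}x^2\nu(\mathrm dx)$, this holds whenever $\int_0^1\mathrm e^{-cV(r)}\,\mathrm dr/r<\infty$ for all $c>0$. The latter condition is necessary and sufficient for the property to survive every change of the jump sizes by factors in $[1/2,2]$. As a criterion for a continuous density, it replaces the logarithm in Kallenberg's condition by an iterated logarithm. In general, the time at which sampling becomes possible lies between the time at which a density appears and twice that time, and subordinators realize every such pair. There is also a nonnegative infinitely divisible random variable with a bounded density that cannot be sampled.

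*Keywords:* infinitely divisible; exact sampling; absolute continuity; subordinator; first passage

2020 Mathematics Subject Classification: Primary 60E07; Secondary 60G51, 65C10

## 1. Introduction

An infinitely divisible (i.d.) random variable with infinite Lévy measure is built from infinitely many jumps, so it cannot be sampled exactly by generating them one by one. Chi [2] asked which nonnegative i.d. random variables can nevertheless be sampled exactly. He showed that a sampler for one Lévy density can be converted into samplers for others that behave in the same way near $0$, using an expansion of locally bounded probability densities. Exact methods have since been found for truncated subordinators [4], for tempered stable laws of infinite variation [8], and for first passage events [3, 7]. These methods rely on special families of Lévy densities. Devroye [5] instead starts from a sufficiently regular integrable characteristic function.

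In this paper we take up the question without assuming a Lévy density, and we look for necessary conditions as well as sufficient ones. For this purpose, the operations available to a procedure must be specified, since a routine for the quantile function would make any law trivial to sample. We follow the convention of exact real arithmetic [6] and allow uniform random variables, comparisons, and piecewise analytic functions, including infinite tables. A procedure must stop with probability 1. We make no claim about expected running time.

Let $X$ be a real Lévy process with infinite Lévy measure $\nu$ and no Gaussian part. Our starting point, in Section 3, is an elementary fact: a law without atoms can be sampled if and only if it has a lower semicontinuous (l.s.c.) density. The convolution of two densities is l.s.c., a fact familiar in the potential theory of Lévy processes [10]. Hence $X_t$ can be sampled as soon as $X_{t/2}$ is absolutely continuous (a.c.), and $X$ can be sampled at all times if and only if it is a.c. at all times. Section 4 gives an explicit procedure. Its inputs are discrete approximations to $X_{t/2}$ and a bound on the $L^1$ modulus of continuity of its density.

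Section 5 gives a criterion in terms of $\nu$. Put
$$V(r)=r^{-2}\int_{|x|\le r}x^2\,\nu(\mathrm dx).$$
The classical conditions for a density that need no smoothness of $\nu$ go back to Hartman and Wintner [9] and Orey [15]. Kallenberg's condition [13] is $V(r)/\ln(1/r)\to\infty$ as $r\to0$, and it yields smooth densities. We prove that a bounded continuous density exists at all times, so that sampling is possible, under the much weaker condition
$$\int_0^1 \mathrm e^{-cV(r)}\,\frac{\mathrm dr}{r}<\infty\quad\text{for every }c>0. \tag{1.1}$$
In particular, $V(r)/\ln\ln(1/r)\to\infty$ suffices. Conversely, if (1.1) fails, rounding the jumps to powers of 2 produces a process that is singular at small times. Thus (1.1) is the weakest sufficient condition that depends only on the orders of magnitude of the jumps. To our knowledge this test is new, also as a criterion for absolute continuity. A related principle, that errors need only be summable over dyadic scales, appears in work of Varjú [20] and Kittle [14] on self-similar measures.

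In Section 6 we show that, at a fixed time, a density is not enough. It is known from work of Rubin and Tucker that $X_t$ can change from singular to a.c. at a positive time ([19]; see also [17, Section 27]). We find a second transition, at which sampling becomes possible. It can occur anywhere between the time of the first transition and twice that time, and nowhere else.

Section 7 determines when the first passage time of a driftless subordinator and its position just before passage can be sampled. Finally, Section 8 shows that local boundedness of the density, the condition used in [2], is neither sufficient nor necessary for exact sampling.

## 2. Preliminaries

### 2.1. Notation

Throughout, $(X_t)$ is a real Lévy process with no Gaussian part and with Lévy measure $\nu$ satisfying $\nu(\mathbb R)=\infty$. The law $\mu_t$ of $X_t$ has no atoms for $t>0$ [17, Theorem 27.4]. Write $\mathrm E\,\mathrm e^{\mathrm i\xi X_t}=\mathrm e^{-t\psi(\xi)}$, where
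$$\psi(\xi)=-\mathrm ib\xi+\int\bigl(1-\mathrm e^{\mathrm i\xi x}+\mathrm i\xi x\mathbf 1\{|x|\le1\}\bigr)\,\nu(\mathrm dx).$$
Subordinators are always driftless. Densities are taken with respect to Lebesgue measure and may take the value $\infty$.

### 2.2. Sampling procedures

A *procedure* is a countable rooted tree of instructions acting on real registers. An instruction does one of the following.

1. Draw a new independent $\mathrm{Unif}(0,1)$ variable.
2. Apply to finitely many registers a function that is real analytic on an open domain. The run fails if the argument is outside the domain.
3. Apply to one register a function $\mathbb R\to\mathbb R$ that is real analytic outside a closed null set.
4. Branch according to whether a register is negative, zero or positive.
5. Stop and output $d$ registers.

A law on $\mathbb R^d$ *can be sampled* if some procedure stops with probability 1 and its output has that law.

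The instructions include arithmetic, real constants, the usual special functions, the integer part, and look-up $x\mapsto a_{\lfloor x\rfloor}$ in an arbitrary table. The laws shown in Theorems 6.1 and 8.1 to be impossible to sample have Lévy measures that are atomic, have bounded support, and have atoms accumulating only at $0$. For them, the tail of $\nu$ and its inverse, the truncated moments, the Laplace transform and the characteristic function are all allowed. Their probability densities are not supplied as instructions.

### 2.3. Lower semicontinuous densities

**Lemma 2.1.** *The class of measures with an l.s.c. density is closed under countable sums, increasing limits, multiplication by a nonnegative l.s.c. function, and convolution with a probability measure. It contains the convolution of any two a.c. measures on $\mathbb R$.*

*Proof.* Sums, suprema and products of nonnegative l.s.c. functions are l.s.c., and convolution with a probability measure is covered by Fatou's lemma. For densities $f$ and $g$, put $f_n=(f\wedge n)\mathbf 1_{[-n,n]}$ and define $g_n$ likewise. Then $f_n*g_n$ is continuous and increases to $f*g$. ∎

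## 3. A criterion for exact sampling

### 3.1. Main result

**Theorem 3.1.** *(a) A law on $\mathbb R^d$ that can be sampled is the sum of a measure with an l.s.c. density and a measure carried by countably many smooth submanifolds of dimension less than $d$.*

*(b) A law on $\mathbb R^d$ that is the sum of a discrete measure and a measure with an l.s.c. density can be sampled.*

*In particular, a law on $\mathbb R$ without atoms can be sampled if and only if it has an l.s.c. density.*

*Proof.* (a) Consider a node of the tree at which $n$ uniform variables have been drawn. We claim that the set of draws leading to it is, up to a null set, a countable disjoint union of connected open sets $O\subset(0,1)^n$, on each of which all registers are analytic.

We use induction along the tree. Instruction 1 replaces $O$ by $O\times(0,1)$. Instruction 2 replaces $O$ by the components of an open subset. For instruction 4, an analytic function on $O$ either vanishes identically or has a null zero set. For instruction 3, let $a$ be the argument and $N$ the exceptional set. If $a$ is constant on $O$, so is the result. Otherwise $\nabla a\ne0$ almost everywhere, so $a^{-1}(N)$ is null. It is also relatively closed, and we remove it. This proves the claim.

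The output law is therefore a countable sum of images of Lebesgue measure under analytic maps $F:O\to\mathbb R^d$. After removing a relatively closed null set, we may assume that $\mathrm DF$ has constant rank.

If the rank is less than $d$, the constant rank theorem shows that the image lies in countably many submanifolds of lower dimension. If the rank is $d$, then locally $F$ consists of $d$ coordinates of a diffeomorphism. A continuous weight with compact support in such a neighborhood is mapped to a measure with continuous density. By a partition of unity, the image of Lebesgue measure is a countable sum of such measures, so it has an l.s.c. density.

(b) This is the classical composition method [6]. Let $f$ be the l.s.c. density. On each half-open dyadic cube $Q\subset[-n,n)^d$ of side $2^{-n}$, set $f_n=n\wedge\inf_Qf$, and set $f_n=0$ elsewhere. By lower semicontinuity, $f_n\uparrow f$. The successive differences are nonnegative step functions. Hence the law is a countable mixture of point masses and uniform laws on cubes. Store the components and their weights in a table, select a component by sequential search with one uniform variable, and sample it. ∎

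### 3.2. Consequences for Lévy processes

With $\inf\emptyset=\infty$, define
$$\tau_{\rm a}=\inf\{t>0:\mu_t\text{ is a.c.}\},\qquad \tau_{\rm s}=\inf\{t>0:\mu_t\text{ can be sampled}\}.$$

**Theorem 3.2.** *If $\mu_{t/2}$ is a.c., then $\mu_t$ can be sampled. If $\mu_t$ can be sampled, then $\mu_u$ is a.c. and can be sampled for every $u\ge t$. Consequently,*
$$\tau_{\rm a}\le\tau_{\rm s}\le2\tau_{\rm a}, \tag{3.1}$$
*and $X_t$ can be sampled for all $t>0$ if and only if it is a.c. for all $t>0$.*

*Proof.* Apply Theorem 3.1 and Lemma 2.1 to $\mu_t=\mu_{t/2}*\mu_{t/2}$ and $\mu_u=\mu_t*\mu_{u-t}$. ∎

## 4. An explicit procedure

### 4.1. Description of the procedure

Theorem 3.1(b) does not say how to compute its table. We now give a single procedure that builds what it needs from two inputs. Let $Y\sim\mu_{t/2}$ have density $g$. Suppose that for each $n\ge1$ we can compute:

- **(A)** a finitely supported law, with rational atoms and weights, of a variable $Y_n$ that can be coupled with $Y$ so that $\mathrm P\{|Y_n-Y|>4^{-n}\}\le4^{-n}$;
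- **(B)** a rational $\omega_n$ with $\int|g(x)-g(x-h)|\,\mathrm dx\le\omega_n$ for $0\le h\le2^{-n}$, where $\omega_n\to0$.

Input (A) is the usual approximation in which the small jumps are replaced by their compensator and the remaining ones are discretized. For (B), suppose that $\nu$ dominates a measure with density $\chi$ and finite mass $\lambda>0$. Conditioning on whether a jump from $\chi$ occurs gives the bound
$$2\mathrm e^{-\lambda t/2}+\lambda^{-1}\int|\chi(x)-\chi(x-h)|\,\mathrm dx.$$
A bound that needs no Lévy density is given in Remark 5.1.

Let $g_n$ be the density of $Y_n+2^{-n}U$, where $U\sim\mathrm{Unif}(0,1)$ is independent of $Y_n$. Put $e_n=\omega_n+2^{2-n}$, $p_0=0$, and
$$p_n=\max_{1\le m,K\le n}\bigl[(g_m\wedge K)*(g_m\wedge K)-2Ke_m\bigr]^+,$$
where $m$ and $K$ are integers. Each $p_n$ is continuous, piecewise linear and compactly supported, and is computed by rational arithmetic.

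**Algorithm 4.1.** (*Sampling of $\mu_t$ from (A) and (B).*)

1. Sample $U\sim\mathrm{Unif}(0,1)$. Compute $p_1,p_2,\dots$ until the first $n$ with $\int p_n>U$.
2. Output a value from the density proportional to $p_n-p_{n-1}$.

The density in step 2 is a finite mixture of densities of affine functions of the maximum of two uniform variables.

### 4.2. Justification

**Proposition 4.1.** *Given (A) and (B), Algorithm 4.1 stops with probability 1, and its output has law $\mu_t$.*

*Proof.* The density of $Y+2^{-n}U$ is within $\omega_n$ of $g$ in $L^1$. By (A), it is within $2\cdot2^{-n}+2\cdot4^{-n}$ of $g_n$. Thus $\|g_n-g\|_1\le e_n$, and
$$\bigl\|(g_m\wedge K)*(g_m\wedge K)-(g\wedge K)*(g\wedge K)\bigr\|_\infty\le2Ke_m.$$
It follows that $p_n\le g*g$. Letting $m\to\infty$ and then $K\to\infty$ shows that $p_n\uparrow g*g$. So $\int p_n\uparrow1$, and the output has density $\sum_n(p_n-p_{n-1})=g*g$. ∎

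## 5. An integral test on the Lévy measure

### 5.1. Main result

A *distortion* of $\nu$ is its image under a Borel map $S$ with $1/2\le S(x)/x\le2$. One example is the image $\nu^\flat$ under the rounding $x\mapsto\operatorname{sgn}(x)2^{\lfloor\log_2|x|\rfloor}$. The drift plays no role in what follows.

**Theorem 5.1.** *For an infinite Lévy measure $\nu$ on $\mathbb R$, the following are equivalent.*

*(a) Condition (1.1) holds.*

*(b) For every distortion of $\nu$ and every $t>0$, the law at time $t$ has an integrable characteristic function, and hence a bounded continuous density.*

*(c) For every distortion of $\nu$ and every $t>0$, the law at time $t$ can be sampled.*

*(d) For $\nu^\flat$ and every $t>0$, the law at time $t$ can be sampled.*

*If (1.1) fails, the law at time $t$ for $\nu^\flat$ is singular for all sufficiently small $t>0$.*

Write $V_k=V(2^{-k})$ for $k\ge0$. The proof rests on two propositions, which also give information at a fixed time.

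### 5.2. Sufficiency

**Proposition 5.1.** *Let $\Phi(\xi)=|\mathrm E\,\mathrm e^{\mathrm i\xi X_t}|$. Then*
$$\int\Phi\le B:=2\prod_{k\ge0}\bigl(1+19\,\mathrm e^{-tV_k/4}\bigr),\qquad \int_{|\xi|>2^n}\Phi\le19B\sum_{k\ge n}\mathrm e^{-tV_k/4}. \tag{5.1}$$

The classical conditions bound $\Phi$ pointwise by an integrable decreasing function. Here we compare the integral of $\Phi$ over each dyadic band with its integral over all lower frequencies.

*Proof.* Let $M(R)=\int_{-R}^R\Phi$. Fix $R>0$ and put $v=tV(1/R)$. In
$$\Phi(\xi)=\exp\Bigl\{-t\int(1-\cos\xi x)\,\nu(\mathrm dx)\Bigr\},$$
split the integral into $|x|\le1/R$ and $|x|>1/R$, and write $\Phi=\Phi_0\Phi_1$ accordingly. Since $u^2/3\le1-\cos u\le u^2/2$ for $|u|\le2$,
$$\mathrm e^{-v\xi^2/(2R^2)}\le\Phi_0(\xi)\le\mathrm e^{-v\xi^2/(3R^2)},\qquad|\xi|\le2R. \tag{5.2}$$

The function $\Phi_1$ is positive and is the characteristic function of a symmetric compound Poisson law. We apply Wiener's argument for nonnegative positive definite functions (cf. [18]). Let $s=\sqrt{1+v}$, $R'=R/s$, and $\Delta(\xi)=(1-|\xi|/R')^+$. The Fourier transform of $\Delta$ is nonnegative, and a translation of $\Delta$ multiplies it by a factor of modulus 1. Therefore, for every $a$,
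$$\int\Phi_1(\xi)\Delta(\xi-a)\,\mathrm d\xi\le\int\Phi_1\Delta\le\int_{-R'}^{R'}\Phi_1\le\mathrm e^{1/2}M(R),$$
where the last step uses the lower bound in (5.2).

The translates $\Delta(\cdot-jR')$ with $|j|\le\lceil2s\rceil$ sum to 1 on $[-2R,2R]$, and there are at most $7s$ of them. By the upper bound in (5.2),
$$M(2R)-M(R)\le\mathrm e^{-v/3}\int_{-2R}^{2R}\Phi_1\le7\mathrm e^{1/2}\sqrt{1+v}\,\mathrm e^{-v/3}M(R)\le19\,\mathrm e^{-v/4}M(R).$$
The last inequality holds because $\sqrt{1+v}\,\mathrm e^{-v/12}\le\sqrt6\,\mathrm e^{-5/12}<1.62$. Taking $R=2^k$ and using $M(1)\le2$ gives both bounds in (5.1). ∎

### 5.3. Necessity

**Proposition 5.2.** *Suppose that $\nu$ is carried by $\{\pm2^j:j\in\mathbb Z\}$ and that $\sum_k\mathrm e^{-cV_k}=\infty$ for some $c>0$. Then $\mu_t$ is singular for $0<t\le c/(16\pi^2)$.*

*Proof.* We adapt the second moment argument used for Riesz products [16]. Let $\xi_k=2\pi2^k$ and $\phi_k=\mathrm e^{-t\psi(\xi_k)}$. Every jump with $|x|\ge2^{-k}$ satisfies $\mathrm e^{\mathrm i\xi_kx}=1$. Hence
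$$\operatorname{Re}\psi(\xi_k)\le2\pi^2V_k, \tag{5.3}$$
and, for $k<l$,
$$\bigl|\psi(\xi_l-\xi_k)-\psi(\xi_l)-\psi(-\xi_k)\bigr|=\Bigl|\int(1-\mathrm e^{\mathrm i\xi_lx})(1-\mathrm e^{-\mathrm i\xi_kx})\,\nu(\mathrm dx)\Bigr|\le4\pi^22^{k-l}V_l. \tag{5.4}$$

There are infinitely many integers $m$ with $\#\{k:V_k\le m\}\ge\mathrm e^{cm/2}$, since otherwise $\sum_k\mathrm e^{-cV_k}$ would converge. For each such $m$, choose a finite set $J_m\subset\{k:V_k\le m\}$ in a single residue class modulo $m$, with $|J_m|\ge\mathrm e^{cm/2}/m$. By (5.3) and the bound on $t$,
$$\sigma_m:=\sum_{k\in J_m}|\phi_k|^2\ge\mathrm e^{cm/4}/m\to\infty.$$

Define the function
$$G_m(x)=\sigma_m^{-1}\sum_{k\in J_m}\overline{\phi_k}\,\mathrm e^{\mathrm i\xi_kx},$$
which has period 1. Then $\int_0^1|G_m|^2=1/\sigma_m\to0$ and $\mathrm EG_m(X_t)=1$. Distinct elements of $J_m$ differ by at least $m$, so (5.4) gives
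$$\mathrm E|G_m(X_t)|^2\le\sigma_m^{-1}+\exp(4\pi^2t\,m2^{-m})\to1.$$
Thus $G_m(X_t)\to1$ in $L^2$. Along a subsequence, $G_m\to0$ Lebesgue almost everywhere while $G_m\to1$ $\mu_t$-almost everywhere. ∎

*Proof of Theorem 5.1.* For $r\le r'\le2r$ we have $V(r)/4\le V(r')\le4V(2r)$. So (1.1) is equivalent to $\sum_k\mathrm e^{-cV_k}<\infty$ for all $c>0$. If $\tilde V$ corresponds to a distortion of $\nu$, then
$$V(r/2)/16\le\tilde V(r)\le16V(2r).$$
Hence a distortion satisfies (1.1) if and only if $\nu$ does.

Now (a) implies (b) by Proposition 5.1, (b) implies (c) by Theorem 3.1, and (c) contains (d). If (a) fails, Proposition 5.2 applies to $\nu^\flat$. This proves the last assertion, and (d) then fails by Theorem 3.1. ∎

**Remark 5.1.** (i) For $\nu=\sum_{k\ge2}(\ln k)^\gamma\delta_{2^{-k}}$ with $\gamma\ge0$, we have $V_k\sim\frac43(\ln k)^\gamma$. The two propositions give $\tau_{\rm a}=\infty$ for $\gamma<1$, $0<\tau_{\rm a}\le\tau_{\rm s}<\infty$ for $\gamma=1$, and $\tau_{\rm s}=0$ for $\gamma>1$. Kallenberg's condition fails for every $\gamma$. By (5.3), so does the Hartman–Wintner condition $\operatorname{Re}\psi(\xi)/\ln|\xi|\to\infty$.

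(ii) Let $Y$ have density $g$, and let the modulus $\Phi$ of its characteristic function be integrable. For $0\le h\le1$ and $L\ge1$, Fourier inversion gives
$$\int|g(x)-g(x-h)|\,\mathrm dx\le2\mathrm P\{|Y|>L-1\}+\frac L\pi\int\min(2,h|\xi|)\,\Phi(\xi)\,\mathrm d\xi.$$
Thus explicit bounds on the tails of the series in (5.1), at time $t/2$, together with (A), supply input (B) of Algorithm 4.1.

## 6. A design for laws that cannot be sampled

### 6.1. Description of the design

The idea comes from Kakutani's theorem on product measures [12]. If independent binary digits have small biases $\varepsilon_k$, their joint law is a.c. when $\sum\varepsilon_k^2<\infty$. However, it dominates a multiple of Lebesgue measure on some interval only when $\sum\varepsilon_k<\infty$. To use this difference for i.d. laws, we must control the carries that occur when jumps are added.

Fix integers $q_k\ge2$, and put $h_0=1$ and $h_k=h_{k-1}/q_k$. The $k$th digit of $x$ is $D_k(x)=\lfloor x/h_k\rfloor\bmod q_k$. Under $\mathrm{Unif}(0,1)$ the digits are independent and uniform.

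Let $W_1,W_2,\dots$ be independent nonnegative integer-valued variables with $\sum_kh_k\mathrm EW_k<\infty$. Define
$$Z=\sum_{k\ge1}h_kW_k,\qquad C_k=\Bigl\lfloor h_k^{-1}\sum_{j>k}h_jW_j\Bigr\rfloor,\qquad f_k(a)=q_k\,\mathrm P\{W_k\equiv a\ (\mathrm{mod}\ q_k)\}.$$
If the $W_k$ are compound Poisson, then $Z$ is nonnegative and i.d.

Let $\mathcal G_k=\sigma(W_j:j\ge k)$. Since $D_k(Z)\equiv W_k+C_k\pmod{q_k}$, the digit $D_k(Z)$ is $\mathcal G_k$-measurable, and
$$\mathrm P\{D_k(Z)=a\mid\mathcal G_{k+1}\}=f_k(a-C_k)/q_k. \tag{6.1}$$

**Lemma 6.1.** *(a) If $\prod_k\max f_k<\infty$, then $Z$ has a density bounded by this product.*

*(b) If $\prod_k\bigl(q_k^{-1}\sum_{a=0}^{q_k-1}f_k(a)^2\bigr)<\infty$, then $Z$ is a.c.*

*Proof.* It suffices to prove both statements for $Z\bmod1$. The first $n$ digits specify one of the intervals $I=[ih_n,(i+1)h_n)\subset[0,1)$. Let $P_I$ be its probability.

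Applying (6.1) for $k=1,\dots,n$ in turn gives $P_I\le h_n\prod_{k\le n}\max f_k$. This proves (a).

For (b), take an independent copy of the whole construction. Given the variables of index greater than $k$ in both copies, the two $k$th digits agree with probability at most $q_k^{-2}\sum_af_k(a)^2$, by (6.1) and the Cauchy–Schwarz inequality. Hence $\sum_IP_I^2/h_n$ is bounded in $n$. The step densities $\sum_I(P_I/h_n)\mathbf 1_I$ thus form a martingale bounded in $L^2(0,1)$, and their limit is a density of $Z\bmod1$. ∎

**Lemma 6.2.** *Let $A_k\subset\{0,\dots,q_k-1\}$ be nonempty, let $\ell_k>0$, and let $\varepsilon_k>0$ satisfy $\varepsilon_k\to0$ and $\sum_k\varepsilon_k=\infty$. Put $z_k(c)=|A_k|^{-1}\sum_{a\in A_k}f_k(a-c)$. Suppose that, for all large $k$ and all integers $c\ge0$,*
$$\tfrac12\le z_k(c)\le1-\varepsilon_k+3\varepsilon_k\mathbf 1\{c\ge\ell_k\}, \tag{6.2}$$
*and that*
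$$\kappa_k:=\frac1{\ell_kh_k}\sum_{j>k}\frac{q_j}{|A_j|}\,h_j\,\mathrm EW_j\to0. \tag{6.3}$$
*Then the law of $Z$ dominates no positive multiple of Lebesgue measure on any nondegenerate interval.*

*Proof.* Fix $L>0$. For large $n$, choose $n'$ with $L\le\sum_{k=n}^{n'}\varepsilon_k\le L+1$. Put
$$r_k(x)=\frac{q_k}{|A_k|}\mathbf 1\{D_k(x)\in A_k\},\qquad R_n=\prod_{k=n}^{n'}r_k.$$
The function $R_n$ is nonnegative, has period $h_{n-1}$, and has mean 1 over a period. So $\int_IR_n\to|I|$ for every bounded interval $I$. We show that
$$\limsup_n\mathrm ER_n(Z)\le\mathrm e^{-L}. \tag{6.4}$$
If the law of $Z$ dominates $b$ times Lebesgue measure on $I$, then (6.4) gives $b|I|\le\mathrm e^{-L}$ for every $L$, which proves the lemma.

By (6.1), $\mathrm E[r_k(Z)\mid\mathcal G_{k+1}]=z_k(C_k)$. Therefore
$$\mathrm d\mathrm Q_n=\prod_{k=n}^{n'}\frac{r_k(Z)}{z_k(C_k)}\,\mathrm{dP}$$
is a probability measure.

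For $j\ge n$, we have $\mathrm E_{\mathrm Q_n}W_j\le2(q_j/|A_j|)\,\mathrm EW_j$. To see this, first integrate out the factors with $k<j$. The factor with $k=j$, if present, is at most $2q_j/|A_j|$. The remaining product has mean 1 and is independent of $W_j$.

By Markov's inequality, $\mathrm Q_n\{C_k\ge\ell_k\}\le2\kappa_k$ for $k\ge n$. By (6.2),
$$\mathrm ER_n(Z)=\mathrm E_{\mathrm Q_n}\prod_{k=n}^{n'}z_k(C_k)\le\mathrm e^{-L}\,\mathrm E_{\mathrm Q_n}\exp\Bigl\{3\sum_{k=n}^{n'}\varepsilon_k\mathbf 1\{C_k\ge\ell_k\}\Bigr\}.$$
The last exponent lies in $[0,3(L+1)]$, and its $\mathrm Q_n$-mean is at most $6(L+1)\sup_{k\ge n}\kappa_k\to0$. This gives (6.4). ∎

### 6.2. An application to the two critical times

For $\beta\in[0,1]$, let
$$m_k=\ln(k+2),\qquad q_k=2\lceil k^\beta m_k^2\rceil,\qquad \nu_\beta=\sum_{k\ge1}\frac{m_k}{q_k}\sum_{a=1}^{q_k}\delta_{ah_k}.$$
This measure is infinite, and its first moment is at most $\sum_km_kh_{k-1}<\infty$.

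**Theorem 6.1.** *Let $X$ be the subordinator with Lévy measure $\nu_\beta$.*

*(a) $X_t$ is singular for $t<(1+\beta)/2$ and a.c. for $t>(1+\beta)/2$.*

*(b) $X_t$ can be sampled if and only if $t>1$. For $0<t\le1$, its law conditional on $X_t\le r$ cannot be sampled for any $r>0$.*

*Consequently, a pair in $[0,\infty]^2$ equals $(\tau_{\rm a},\tau_{\rm s})$ for some subordinator with infinite Lévy measure if and only if it satisfies (3.1).*

*Proof.* We have $X_t\sim Z$, where $W_k$ is the sum of $N_k\sim\mathrm{Poisson}(tm_k)$ independent variables uniform on $\{1,\dots,q_k\}$. Put $\varepsilon_k=\mathrm P\{N_k=0\}=(k+2)^{-t}$. Given $N_k\ge1$, the variable $W_k$ is uniform modulo $q_k$. So
$$f_k(a)=1-\varepsilon_k+\varepsilon_kq_k\mathbf 1\{a\equiv0\},\qquad \mathrm EC_k\le h_k^{-1}\sum_{j>k}h_j\mathrm EW_j=O(m_k). \tag{6.5}$$

(a) We have $q_k^{-1}\sum_af_k(a)^2=1+\varepsilon_k^2(q_k-1)$. For $2t>1+\beta$, Lemma 6.1(b) shows that $Z$ is a.c.

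Let $2t<1+\beta$, so that $t<1$. Put $b_k=\lceil m_k^{3/2}\rceil$ and $\theta_k=b_k/q_k$. Then $\theta_k\to0$ and $\theta_k=O(k^{-\beta})$. Define
$$S_n(x)=\sum_{k=n}^{2n}\bigl(\mathbf 1\{D_k(x)<b_k\}-\theta_k\bigr),\qquad s_n=\sum_{k=n}^{2n}\varepsilon_k\asymp n^{1-t}.$$
Under $\mathrm{Unif}(0,1)$, $S_n$ has mean 0 and variance $O(n^{1-\beta})=o(s_n^2)$. On the other hand, by (6.1),
$$\pi_k:=\mathrm P\{D_k(Z)<b_k\mid\mathcal G_{k+1}\}=\theta_k+\varepsilon_k\bigl(\mathbf 1\{C_k\bmod q_k<b_k\}-\theta_k\bigr).$$
The variables $\mathbf 1\{D_k(Z)<b_k\}-\pi_k$ are orthogonal. Their sum over $n\le k\le2n$ has variance at most $\sum_{k=n}^{2n}(\theta_k+\varepsilon_k)=o(s_n^2)$. By (6.5), $\mathrm P\{C_k\ge b_k\}\to0$, so $s_n^{-1}\sum_{k=n}^{2n}(\pi_k-\theta_k)\to1$ in $L^1$.

Thus $S_n(Z)/s_n\to1$ in probability, whereas the periodic functions $S_n/s_n$ tend to 0 in measure on $[0,1]$. Passing to a subsequence shows that $Z$ is singular.

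(b) Let $t>1$. By the Borel–Cantelli lemma, $K=\max(\{0\}\cup\{k:N_k=0\})$ is finite. Given $K=n$, take the first summand of each $W_k$ with $k>n$. Their total contribution to $Z$ is uniform on an interval of length $h_n$ and is independent of the rest of $Z$. By Lemma 2.1, the law of $Z$ has an l.s.c. density, so it can be sampled.

Let $t\le1$, so that $\sum\varepsilon_k=\infty$. Take $\ell_k=q_k/2$ and $A_k=\{q_k/2,\dots,q_k-1\}$. By (6.5),
$$z_k(c)=1-\varepsilon_k+2\varepsilon_k\mathbf 1\{c\bmod q_k\in A_k\},\qquad\kappa_k=O(m_k/q_k)\to0.$$
Hence Lemma 6.2 applies. A nonzero l.s.c. density is bounded below by a positive constant on some interval. So neither the law of $Z$ nor its law conditional on $Z\le r$ has an l.s.c. density, and Theorem 3.1 shows that neither can be sampled.

Finally, varying $\beta$ and multiplying $\nu_\beta$ by a constant gives all pairs in $(0,\infty)^2$ that satisfy (3.1). The pairs $(0,0)$ and $(\infty,\infty)$ occur in Remark 5.1(i). ∎

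## 7. An application to first passage

Let $X$ be a driftless subordinator with infinite Lévy measure. For $r>0$, let $T_r=\inf\{t:X_t>r\}$ and $Y_r=X_{T_r-}$. Denote the potential measure by $\mathcal U=\int_0^\infty\mu_t\,\mathrm dt$.

**Theorem 7.1.** *(a) $T_r$ can be sampled for every $r>0$.*

*(b) $Y_r$ can be sampled for every $r>0$ if and only if $\mathcal U$ is a.c.*

*(c) The pair $(T_r,Y_r)$ can be sampled for every $r>0$ if and only if $\mu_t$ is a.c. for every $t>0$. In particular, (1.1) suffices.*

*Proof.* The level $r$ is almost surely crossed by a jump, and the compensation formula gives [1, Section III.2]
$$\mathrm P\{T_r\in\mathrm dt,\ Y_r\in\mathrm dy\}=w_r(y)\,\mu_t(\mathrm dy)\,\mathrm dt,\qquad w_r(y)=\nu((r-y,\infty))\mathbf 1\{y<r\}.$$
The function $w_r$ is l.s.c. It is positive on $(r-\delta,r)$ for some $\delta>0$ that does not depend on $r$.

(a) Since $\mu_t$ is weakly continuous in $t$, the density $t\mapsto\int w_r\,\mathrm d\mu_t$ is l.s.c. on $(0,\infty)$.

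(b) The law of $Y_r$ is $w_r\,\mathcal U$, which has no atoms. If it can be sampled for all $r$, then $\mathcal U$ is a.c. on each $(r-\delta,r)$, and so is a.c.

Conversely, let $\mathcal U$ be a.c. Then $\varepsilon^{-1}\int_0^\varepsilon\mu_t\,\mathrm dt$ is a.c. Its convolution with $\mathcal U$ is $\int_0^\infty\min(t/\varepsilon,1)\,\mu_t\,\mathrm dt$, which increases to $\mathcal U$ as $\varepsilon\downarrow0$. By Lemma 2.1, both $\mathcal U$ and $w_r\,\mathcal U$ have l.s.c. densities.

(c) Suppose all $\mu_t$ are a.c. Then each $\mu_\varepsilon$ has an l.s.c. density $g_\varepsilon$. The law of $y-X_{t-\varepsilon}$ is weakly continuous in $(t,y)$, so
$$(t,y)\mapsto\mathbf 1\{t>\varepsilon\}\,\mathrm Eg_\varepsilon(y-X_{t-\varepsilon})$$
is l.s.c. It is a density of $\mathbf 1\{t>\varepsilon\}\mu_t(\mathrm dy)\,\mathrm dt$. Letting $\varepsilon\downarrow0$ and multiplying by $w_r$ shows that $(T_r,Y_r)$ has an l.s.c. density.

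For the converse, note that $\mu_t(\mathrm dy)\,\mathrm dt$ gives no mass to points or smooth curves. Indeed, by Sard's theorem, almost every $t$-section of such a curve is countable, and $\mu_t$ has no atoms. If $(T_r,Y_r)$ can be sampled for all $r$, Theorem 3.1(a) therefore shows that $\mu_t(\mathrm dy)\,\mathrm dt$ is a.c. on $(0,\infty)^2$. Hence $\mu_t$ is a.c. for almost every $t$, and then by convolution for every $t>0$. ∎

## 8. The role of local boundedness

An a.c. i.d. law has a density that is positive almost everywhere on its support [11]. The next result shows that this does not give a positive lower bound on any interval, even when the density is bounded.

**Theorem 8.1.** *There is a nonnegative i.d. random variable $Z$ whose density is bounded by $\mathrm e^2$ and has essential infimum 0 on every nondegenerate interval. Neither $Z$ nor $Z$ conditional on $Z\le r$, for any $r>0$, can be sampled.*

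*Proof.* We construct compound Poisson variables whose residues fall below the uniform law by much more than they exceed it.

Let $n\ge4$ be a power of 2, and let $q=n^5$. For $0<|j|<n$, put $a_j=(n-|j|)/(n(n-1))$. Then $n^{-2}\le a_j\le1$ and $\sum_ja_j=1$. Define
$$H(x)=-\sum_{0<|j|<n}a_j\mathrm e^{2\pi\mathrm ijx}.$$
Since $1-(n-1)H$ is the Fejér kernel, which is nonnegative, $-1\le H\le1/(n-1)$. Also $H(x)\le-1/\sqrt2$ for $|x|\le1/(8n)$. Set
$$\lambda_j=\ln(q^2a_j)+\mathrm i\pi\operatorname{sgn}j,\qquad\Lambda=\sum_{0<|j|<n}|\lambda_j|,\qquad w(a)=\frac1q\Bigl(\Lambda+\sum_{0<|j|<n}\lambda_j\mathrm e^{2\pi\mathrm ija/q}\Bigr).$$
The numbers $w(1),\dots,w(q)$ are real and nonnegative, and they sum to $\Lambda=O(n\ln n)$. Let $W$ be compound Poisson with Lévy measure $\sum_{a=1}^qw(a)\delta_a$, and put $\eta=q^2\mathrm e^{-\Lambda}$. Since $\Lambda\ge2(n-1)\ln n^8\ge48\ln n$, we have $\eta\le n^{-38}$.

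For $0<|j|<n$,
$$\mathrm E\,\mathrm e^{-2\pi\mathrm ijW/q}=\mathrm e^{\lambda_j-\Lambda}=-\eta a_j.$$
For every other nonzero residue $j$ modulo $q$, this expectation equals $\mathrm e^{-\Lambda}=\eta/q^2$. Fourier inversion modulo $q$ shows that $f(a)=q\,\mathrm P\{W\equiv a\}$ satisfies
$$|f(a)-1-\eta H(a/q)|\le\eta/q. \tag{8.1}$$

Now apply the design of Section 6.1. For $n=4,8,16,\dots$ in turn, use a block of $\lceil1/\eta\rceil$ consecutive indices $k$ with $q_k=q$ and $W_k\sim W$. Denote the parameters at index $k$ by $n_k$, $\Lambda_k$ and $\eta_k$. We have $h_k\mathrm EW_k\le\Lambda_kh_{k-1}$, $n_{k+1}\le2n_k$ and $q_k\ge1024$. So $Z$ is finite, nonnegative and i.d.

By (8.1), $\max f_k\le1+2\eta_k/n_k$. The block with parameter $n$ thus contributes at most $4/n$ to $\sum_k(\max f_k-1)$, and the whole sum is at most 2. By Lemma 6.1(a), $Z$ has a density bounded by $\mathrm e^2$.

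Next take $\ell_k=q_k/(8n_k)$, $A_k=\{0,\dots,\ell_k-1\}$ and $\varepsilon_k=\eta_k/2$. Each block contributes at least $1/2$ to $\sum\varepsilon_k$. By (8.1), $1/2\le f_k\le1+2\varepsilon_k$. If $a\in A_k$ and $0\le c<\ell_k$, then $|a-c|/q_k\le1/(8n_k)$, so $f_k(a-c)\le1-\varepsilon_k$. This verifies (6.2). Finally,
$$\kappa_k\le\frac8{n_k^4h_k}\sum_{j>k}8n_j\Lambda_jh_{j-1}=O(n_k^{-2}\ln n_k)\to0.$$
Lemma 6.2 and Theorem 3.1 complete the proof. ∎

In the other direction, sampling can be possible although the density is nowhere locally bounded. The following example also shows that [2, Proposition 7.1] needs its assumption that the density is locally bounded on some interval $(0,r]$.

**Proposition 8.1.** *There is a nonnegative i.d. random variable that can be sampled, whose Lévy density is infinitely differentiable on $(0,\infty)$, and whose density is essentially unbounded on every nondegenerate interval in $(0,\infty)$.*

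*Proof.* Put $a_1=1$ and, recursively,
$$N_k=\lceil k/a_k\rceil,\qquad\delta_k=\frac{a_k\mathrm e^{-k}}{(N_k+1)!},\qquad a_{k+1}=\delta_k/8.$$
Let $\varphi_k$ be a smooth probability density supported in $[a_k,a_k+\delta_k]$, and let $X$ be the subordinator with Lévy density $\sum_k\varphi_k$. The sum is locally finite on $(0,\infty)$ and has infinite integral. Every $X_t$ is therefore a.c. [17, Theorem 27.7], and $X_1$ can be sampled by Theorem 3.2.

The jumps up to time 1 coming from all $\varphi_j$ with $j>k$ have total mean at most $\delta_k/2$. Consider the event that their sum is at most $\delta_k$, that exactly $n$ jumps come from $\varphi_k$, and that none come from $\varphi_1,\dots,\varphi_{k-1}$. Its probability is at least $\mathrm e^{-k}/(2\,n!)$, and on it
$$X_1\in[na_k,\ na_k+(n+1)\delta_k].$$
For $n\le N_k$, this interval has length at most $a_k$, and the average of the density over it is at least $1/(2a_k)$. Every nondegenerate interval in $(0,\infty)$ contains such an interval for all large $k$, and $a_k\to0$. ∎
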